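\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Fb}{\overline F}
\newcommand{\one}{\mathbf 1}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\SRPT}{\mathrm{SRPT}}

\title{Counting Jobs by Their Work:\\
A Short Analysis of Sparse Predict and Demote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Lykouris, Shen, and Wierman recently showed that one-bit size predictions for a vanishing fraction of jobs give order-optimal mean response time in a heavily loaded M/GI/1 queue with lognormal-or-lighter job sizes. Their policy, \emph{Sparse Predict and Demote (SPD)}, tolerates any fixed relative prediction error below one, and queries that occupy the server for a time decaying as a power of $1-\rho$, where $\rho$ is the load. We give a short proof of this theorem in full. Of the job sizes we require only a continuous, positive hazard rate that is eventually at least a constant times $(\log x)/x$. The proof bounds the number of jobs by the work they carry, and the only queueing results it needs are Little's law and the Pollaczek--Khinchine formula. Under the same conditions on sizes, errors, and costs, the argument extends to renewal arrivals with finite variance and to adaptively chosen errors.
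\end{abstract}

\section{Introduction}
A single server that knows all job sizes minimizes mean response time by running Shortest Remaining Processing Time (SRPT) \cite{Sch68}. This knowledge becomes more valuable as the load $\rho$ approaches one. With exponential sizes, for instance, SRPT improves on First Come First Served (FCFS) by a factor of order $\log(1/(1-\rho))$ \cite{LWZ11}.

Liu, Lykouris, Shen, and Wierman \cite{LLSW26} showed that very little of this knowledge is needed. Their policy, Sparse Predict and Demote (SPD), keeps two FCFS queues. It asks one yes-or-no question about a vanishing fraction of the jobs and moves those that appear large to the low-priority queue. For lognormal-or-lighter sizes satisfying a regularity condition, SPD stays within a constant factor of SRPT in heavy traffic. Their main theorem \cite[Theorem~5.7]{LLSW26} shows that this survives bounded relative errors and a polynomially small query cost.

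The policy is simple, but the proof of that theorem passes through more than a dozen lemmas. Much of the effort comes from following a demoted job through the system. Its priority drops during service, so the analysis uses the general form of the SOAP response-time formula \cite{SHS18}, and then compares the resulting expressions with and without query costs. This suggests a question:

\begin{center}
\emph{Can we prove that SPD is order-optimal without following a demoted job?}
\end{center}
We show that we can. It is enough to know how many demoted jobs are present, and their number is controlled by the total workload.

\subsection{Our results}
Throughout, the hazard rate of the job sizes is continuous, positive, and eventually at least a constant times $(\log x)/x$ (Assumption~\ref{asm}). Every lognormal-or-lighter distribution admitted in \cite{LLSW26} has this property.

We start with two bounds on mean response time in the M/GI/1 queue (Section~\ref{sec:count}). The lower bound holds for every policy. The upper bound holds for SPD under three conditions on its parameters, with errors and costs already included. For free and exact predictions, these bounds give Theorems~3.5, 4.3, and~4.6 of \cite{LLSW26} (Theorem~\ref{thm:free}).

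Our main result is a new proof of \cite[Theorem~5.7]{LLSW26}. For relative error at most $\varepsilon<1$ and query duration of order at most $(1-\rho)^\gamma$, SPD can be tuned to be stable and order-optimal while querying a vanishing fraction of jobs (Theorem~\ref{thm:main}). We keep the same family of policies, the same feasibility constraints, and the same uniformity over prediction rules. The proof consists of four short lemmas (Lemmas~\ref{lem:tail}, \ref{lem:lower}, \ref{lem:upper}, and~\ref{lem:trigger}) and uses no result of \cite{LLSW26}.

Finally, the same tuning remains order-optimal under renewal arrivals with finite variance, even when the errors are chosen with knowledge of the whole sample path (Theorem~\ref{thm:renewal}). The renewal case is one of the directions left open in \cite{LLSW26}. We do not revisit their results on heavier tails (Theorems~3.8 and~4.7) or their comparison of particular triggers (Proposition~5.4).

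\subsection{Our techniques}
Take exponential sizes with mean one, and write $\eta=1-\rho$. Every non-idling policy carries a mean workload of order $1/\eta$. Jobs of size at most $g\approx\log(1/\eta)$ produce all but an $\eta$ fraction of the load, so on their own they already create a workload of this order. Holding that much work takes order $1/(\eta g)$ such jobs. By Little's law, this is a lower bound on mean response time.

The upper bound reverses the count. Suppose that SPD demotes at least an $\eta$ fraction of arrivals, each with order $g$ work left. In the low-priority queue only the first job can be partly served, so this queue holds $O(1/(\eta g))$ jobs on average. The high-priority queue is an ordinary FCFS queue whose slack has grown to at least order $\eta g$, so it obeys the same bound. Queries enter the argument only as extra work, which is harmless while it uses at most half of the original slack.

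It remains to choose when to query. To tolerate errors, the size cutoff $u$ for demotion must be a fixed multiple $r$ of the age at which jobs are queried. To keep queries rare, the tail $\Fb$ of the size distribution must not fall too steeply between $u/r$ and $u$. We let $u$ maximize $x^a\Fb(x)$ on an interval $[0,v]$, with $v$ of order $g$ and a suitable exponent $a$. Comparing $u$ with $u/r$ shows that queries are rare. Comparing $u$ with $v$ shows that $u$ has order $g$.

\subsection{Related work}
We draw on two lines of work.

\textit{Scheduling with little size information.}
One-bit advice is studied in \cite{Mit21}, bounded multiplicative errors in \cite{SGM22}, and costly, delayed predictions in \cite{SM24}. The closest work is \cite{LLSW26}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. From it we take the policy, the target demotion fraction $1-\rho$, the error-adjusted barrier, and the ratio $r$. Lemma~\ref{lem:upper} resembles a bound for free predictions that its Appendix~F derives from SOAP. Lemma~\ref{lem:trigger} is a continuous substitute for its pigeonhole argument over a list of candidate triggers. Our proof dispenses with SOAP, the transfer from free to costly predictions, the candidate list, the limit theorem for the ratio of two size cutoffs, and the heavy-traffic analysis of SRPT in \cite{LWZ11}.

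\textit{Queue length from workload.}
Counting jobs by their work is an old idea. Gromoll, Kruk, and Puha \cite{GKP11} bound the queue length from below by the workload divided by the largest possible size. They also bound the number of jobs with remaining size above $x$ by the workload divided by $x$. Chen and Dong \cite{CD21} analyze two priority classes when every job is classified on arrival. Their diffusion limit rests on two observations that we also use: the high-priority class evolves on its own, and the total workload does not depend on the policy. Volume arguments that set aside one partly served job per class are familiar from worst-case flow-time analysis, e.g., \cite{BLMP04}, and an exact identity between queue length and truncated workloads appears in \cite{SGH20}. Our contribution is to show that this kind of counting handles sampling, delayed queries, errors, and costs in a single step.

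\section{Model and Preliminaries}
Jobs arrive as a Poisson process of rate $\lambda$ at a unit-speed server that may preempt and resume service. Their sizes are i.i.d.\ copies of $S\sim F$, independent of the arrivals. The load is $\rho=\lambda\E[S]<1$, and we let $\rho\uparrow1$ with $F$ fixed. Systems start empty, and steady-state means are long-run averages. We write $T$ for the response time, $\Fb(x)=\mathbb P(S>x)$ for the tail, and $\eta:=1-\rho$ for the \emph{slack}. The \emph{workload cutoff} $g$, denoted $G^{-1}(\rho)$ in \cite{LLSW26}, is defined by
\begin{equation}\label{eq:g}
 \E[S\one\{S>g\}]=\eta\,\E[S].
\end{equation}
We call a policy \emph{heavy-traffic order-optimal} if
\[
 \E[T]=\Theta\!\left(\frac1{\eta g}\right)
 \qquad\text{and}\qquad
 \E[T]=O\!\left(\E[T^{\SRPT}]\right).
\]
These two conditions cover both forms of the benchmark in \cite{LLSW26}. The reverse inequality $\E[T]\ge\E[T^{\SRPT}]$ is the optimality of SRPT \cite{Sch68}, which our proofs do not use.

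\subsection{Service Distributions}
The following assumption is in force throughout.

\begin{assumption}\label{asm}
We have $\Fb(x)=\exp(-\int_0^x h(t)\,dt)>0$ for all $x\ge0$, where the hazard rate $h$ is continuous and positive on $(0,\infty)$. There are constants $c>0$ and $x_0>1$ such that $h(x)\ge c(\log x)/x$ for all $x\ge x_0$.
\end{assumption}

In the lognormal-or-lighter regime of \cite{LLSW26}, the limit $L=\lim_{x\to\infty}xh(x)/\log x\in[0,\infty]$ is assumed to exist, and $-\log\Fb(x)=\Omega((\log x)^2)$. If $L$ were zero, integration would give $-\log\Fb(x)=o((\log x)^2)$. Hence $L>0$, and Assumption~\ref{asm} holds.

Integrating the hazard bound over $[\kappa x,x]$, where $0<\kappa<1$ and $\kappa x\ge x_0$, gives
\begin{equation}\label{eq:tail}
 \Fb(x)\le(\kappa x)^{-c\log(1/\kappa)}\,\Fb(\kappa x).
\end{equation}
Since the support is unbounded, $g\to\infty$ as $\rho\uparrow1$. The next lemma shows that at least an $\eta$ fraction of jobs have size of order $g$ or more.

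\begin{lemma}[Enough large jobs]\label{lem:tail}
Let $\sigma:=e^{-3/c}$. Then $\E[S^2]<\infty$, and $\Fb(\sigma g)\ge\eta$ at all sufficiently high loads.
\end{lemma}
\begin{proof}
For large $x$, \eqref{eq:tail} with $\kappa=\sigma$ reads $\Fb(x)\le(\sigma x)^{-3}\Fb(\sigma x)$. In particular, $\E[S^2]<\infty$. Once $g$ is large, we also have $\Fb(x)\le(\sigma x)^{-3}\Fb(\sigma g)$ for all $x\ge g$, so by \eqref{eq:g},
\[
 \eta\,\E[S]=g\Fb(g)+\int_g^\infty\Fb(x)\,dx\le\frac{3}{2\sigma^3g^2}\,\Fb(\sigma g).
\]
The coefficient on the right is eventually below $\E[S]$.
\end{proof}

\subsection{Predictions and the SPD Policy}
A prediction rule produces an estimate $\widehat S$ from a job's size and fresh independent randomness, in the same way for every job. The rule may depend on the load. It is \emph{$\varepsilon$-inexact}, for $\varepsilon\in[0,1)$, if always $(1-\varepsilon)S\le\widehat S\le(1+\varepsilon)S$.

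Under $\SPD(b,q,\tau)$, every job first joins a high-priority queue. If it is unfinished after $\tau$ units of service, it is queried with probability $q$, independently of everything else. The query takes $\delta\ge0$ units of server time, during which the job keeps its place, and it reports whether $\widehat S-\tau>b$. If so, the job is \emph{demoted} to a low-priority queue for the rest of its service. Both queues use FCFS, and the first preempts the second.

Following \cite{LLSW26}, we tune the policy through a \emph{trigger} $\tau\ge0$ and a \emph{cutoff} $u>\tau$ with $\Fb(u)\ge\eta$:
\[
 \pi(\tau,u):=\SPD\!\left((1-\varepsilon)u-\tau,\ \frac{\eta}{\Fb(u)},\ \tau\right).
\]
Its \emph{query fraction} $p$ and its \emph{margin} $m$ are
\begin{equation}\label{eq:pm}
 p:=\eta\,\frac{\Fb(\tau)}{\Fb(u)}\ge\eta,
 \qquad
 m:=\frac{1-\varepsilon}{1+\varepsilon}\,u-\tau.
\end{equation}
We only use policies with $m>0$, which makes the barrier $(1-\varepsilon)u-\tau$ positive. A queried job is demoted exactly when $\widehat S>(1-\varepsilon)u$. The error bound therefore has two consequences.
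\begin{itemize}
\item[(D1)] Every queried job with $S>u$ is demoted. Such jobs form a fraction $q\Fb(u)=\eta$ of all arrivals.
\item[(D2)] Every demoted job has $(1+\varepsilon)S>(1-\varepsilon)u$, and so has $S-\tau>m$ units of service left when it is demoted.
\end{itemize}

In \cite{LLSW26}, the cutoff is written as $u=\tau+\theta g$, so that the barrier equals $(1-\varepsilon)\theta g-\varepsilon\tau$. Let $\bar s:=\Fb^{-1}(\eta)$ and $\bar\theta:=\liminf_{\rho\uparrow1}\bar s/g$. The pair $(\theta,\tau)$ is \emph{feasible} if $0<\theta<\bar\theta$, $\tau\ge0$, and $\tau+\theta g\le\bar s$. Liu et al.\ define $\bar\theta$ as a limit, in which case it agrees with ours. We need only that $\bar\theta\ge\sigma$, which follows from Lemma~\ref{lem:tail}.

\subsection{Two Classical Identities}
We use two standard results; see, e.g., \cite{Asm03}. \emph{Little's law} \cite{Lit61} states that the mean number of jobs in any part of the system is $\lambda$ times the mean time an arrival spends there. For the \emph{Pollaczek--Khinchine formula}, consider a non-idling M/GI/1 queue with arrival rate $\lambda$ and work $Z\ge0$ per job, where $\lambda\E[Z]<1$ and $\E[Z^2]<\infty$. Its mean workload (total unfinished work) and its mean waiting time under FCFS both equal
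\begin{equation}\label{eq:pk}
 \frac{\lambda\E[Z^2]}{2(1-\lambda\E[Z])}.
\end{equation}

\section{Counting Jobs by Their Work}\label{sec:count}

\subsection{How Many Jobs Must Any Policy Hold?}
Small jobs alone create a large workload, and each of them can carry little of it.

\begin{lemma}[Lower bound for every policy]\label{lem:lower}
Every policy, including SRPT, satisfies
\[
 \E[T]\ge\frac{\E[S^2\one\{S\le g\}]}{4\eta g}.
\]
\end{lemma}
\begin{proof}
Call a job small if $S\le g$. Let $V(t)$ be the workload of an auxiliary non-idling server that receives only the small jobs. Under any policy, the unfinished service of small jobs at time $t$ is at least $V(t)$. Indeed, the auxiliary server had none just before its current busy period and has served them at full speed since. Each small job accounts for at most $g$ units, so the number of jobs present satisfies
\begin{equation}\label{eq:count-low}
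 N(t)\ge V(t)/g.
\end{equation}
By \eqref{eq:g}, the auxiliary load is $\rho^2$. Little's law and \eqref{eq:pk} give
$\E[T]\ge\E[S^2\one\{S\le g\}]/(2(1-\rho^2)g)$, and $1-\rho^2\le2\eta$.
\end{proof}

The numerator tends to $\E[S^2]>0$. Hence \emph{any policy with $\E[T]=O(1/(\eta g))$ is heavy-traffic order-optimal}.

\subsection{How Many Jobs Does SPD Hold?}
We bound the two queues separately. Demoted jobs are large, so a given workload contains few of them. Their removal also gives the high-priority queue extra slack.

\begin{lemma}[Upper bound for SPD]\label{lem:upper}
Let $\rho\ge1/2$, and suppose that
\[
 \Fb(u)\ge\eta,\qquad m>0,\qquad \lambda\delta p\le\eta/2.
\]
Under every $\varepsilon$-inexact rule, $\pi(\tau,u)$ is stable and
\[
 \E[T]\le\left(4+\frac{6g}{m}\right)\frac{\E[S^2]}{\eta g}.
\]
\end{lemma}
\begin{proof}
Let $Q$ and $R$ indicate that a job is queried and that it is demoted. We may draw all of a job's randomness when it arrives. The job brings total work $X:=S+\delta Q$, of which $Y:=X-(S-\tau)R$ is done at high priority. The pairs $(X,Y)$ are i.i.d.\ and independent of the arrivals. The total load is $\lambda\E[X]=\rho+\lambda\delta p\le1-\eta/2$, so the system is stable.

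\emph{High priority.} This queue is unaffected by the other one, so it is an M/GI/1 FCFS queue with work $Y\le X$ per job. By (D1) and (D2), its slack is
\[
 1-\lambda\E[Y]\ge\lambda\E[(S-\tau)R]\ge\lambda\eta m.
\]
By \eqref{eq:pk}, the mean time an arrival spends there is at most $\E[X]+\E[X^2]/(2\eta m)$.

\emph{Low priority.} Jobs are demoted in order of arrival, so only the first job in this queue can have been served since its demotion. By (D2), each of the others has more than $m$ units of service left. If $W(t)$ is the workload of the whole system, including query work, then the length of this queue satisfies
\begin{equation}\label{eq:count-up}
 N^{\mathrm{LOW}}(t)\le1+W(t)/m.
\end{equation}
The server never idles while a job is present, so \eqref{eq:pk} gives $\E[W]\le\lambda\E[X^2]/\eta$. By Little's law, the mean time an arrival spends at low priority is at most $1/\lambda+\E[X^2]/(\eta m)$.

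\emph{Adding the two.} We have $1/\lambda\le2\E[S]$. Since $p\ge\eta$, we also have $\delta\le1/(2\lambda)\le\E[S]$, and hence $\E[X]\le2\E[S]$ and $\E[X^2]\le4\E[S^2]$. Therefore
\[
 \E[T]\le4\E[S]+\frac{6\E[S^2]}{\eta m}.
\]
Finally, \eqref{eq:g} gives $\eta g\,\E[S]=\E[gS\one\{S>g\}]\le\E[S^2]$, which bounds the first term.
\end{proof}

A policy that meets the conditions of Lemma~\ref{lem:upper} is thus order-optimal as soon as $m=\Omega(g)$.

\section{Free and Exact Predictions}
When $\varepsilon=\delta=0$, the margin is $m=u-\tau$ and the condition on costs holds automatically. This recovers the guarantees of \cite{LLSW26} for free one-bit predictions. The proof of the main theorem does not depend on this section.

\begin{theorem}[Free predictions; {\cite[Theorems~3.5, 4.3, and~4.6]{LLSW26}}]\label{thm:free}
Suppose that Assumption~\ref{asm} holds and $\varepsilon=\delta=0$. Then $\SPD(\bar s,1,0)$ is heavy-traffic order-optimal. For each fixed $\theta\in(0,\bar\theta)$, the interval $[0,\bar s-\theta g]$ is eventually nonempty. Uniformly over triggers $\tau$ in this interval, $\pi(\tau,\tau+\theta g)$ is heavy-traffic order-optimal and has $p\to0$.
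\end{theorem}
\begin{proof}
The first policy is $\pi(0,\bar s)$, whose margin is $\bar s\ge\sigma g$ at high loads by Lemma~\ref{lem:tail}. The others have margin $\theta g$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give order-optimality in both cases.

For the query fraction, we split the triggers as in \cite[Lemma~4.4]{LLSW26}. Fix $\theta<\theta_1<\theta_2<\bar\theta$. Eventually $\theta_2g\le\bar s$, so the interval is nonempty and $\eta\le\Fb(\theta_2g)$. If $\tau\ge(\theta_1-\theta)g$, then $p\le\Fb(\tau)\le\Fb((\theta_1-\theta)g)\to0$. Otherwise $u\le\theta_1g$, and $p\le\eta/\Fb(u)\le\Fb(\theta_2g)/\Fb(\theta_1g)\to0$ by \eqref{eq:tail}.
\end{proof}

\section{Costly and Inexact Predictions}
With errors and costs, the conditions of Lemma~\ref{lem:upper} pull the trigger in opposite directions. A large margin needs $\tau$ well below $u$, while a small query fraction needs $\Fb(\tau)$ not too far above $\Fb(u)$. One maximization meets both needs.

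\begin{lemma}[Choice of cutoff]\label{lem:trigger}
Let $r>1$, $\beta>0$, and $v>0$, and suppose that $\Fb(v)\ge\eta$. Define $a>0$ by $r^a=\eta^{-\beta}$, and let $u$ maximize the continuous function $x^a\Fb(x)$ on $[0,v]$. Then
\[
 u\ge r^{-1/\beta}v
 \qquad\text{and}\qquad
 \Fb(u/r)\le\eta^{-\beta}\,\Fb(u).
\]
\end{lemma}
\begin{proof}
Comparing $u$ with $v$ gives $u^a\ge u^a\Fb(u)\ge v^a\eta$, so $u\ge\eta^{1/a}v=r^{-1/\beta}v$. Comparing $u$ with $u/r$ gives $(u/r)^a\Fb(u/r)\le u^a\Fb(u)$, so $\Fb(u/r)\le r^a\Fb(u)$.
\end{proof}

We can now prove the main theorem. The cost scale of \cite{LLSW26} is the case $\lambda\delta=\eta^\gamma$, and one may take $\beta=\gamma/2$.

\begin{theorem}[Order-optimality with errors and costs; {\cite[Theorem~5.7]{LLSW26}}]\label{thm:main}
Suppose that Assumption~\ref{asm} holds. Fix $\varepsilon\in[0,1)$ and $0<\beta<\gamma<1$, and let $0\le\lambda\delta\le\eta^\gamma$. At every sufficiently high load there is a feasible pair $(\theta,\tau)$, depending on the load, such that
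\[
 \SPD\!\left((1-\varepsilon)\theta g-\varepsilon\tau,\ \frac{\eta}{\Fb(\tau+\theta g)},\ \tau\right)
\]
is stable, has query fraction at most $\eta^{1-\beta}\to0$, and is heavy-traffic order-optimal. The pair, the load threshold, and the constants are the same for all $\varepsilon$-inexact rules.
\end{theorem}
\begin{proof}
Take the load high enough that $\rho\ge1/2$, $\eta^{\gamma-\beta}\le1/2$, and $\Fb(\sigma g)\ge\eta$ (Lemma~\ref{lem:tail}). Let $u$ be given by Lemma~\ref{lem:trigger} with
\[
 r=\frac{2(1+\varepsilon)}{1-\varepsilon}
 \qquad\text{and}\qquad v=\sigma g,
\]
and set $\tau=u/r$ and $\theta=(u-\tau)/g$. The policy in the statement is then $\pi(\tau,u)$. Since $0<u\le\sigma g$, we have $\Fb(u)\ge\eta$ and $0<\theta<\sigma\le\bar\theta$, so the pair is feasible. By \eqref{eq:pm} and Lemma~\ref{lem:trigger},
\[
 m=\frac{2u}{r}-\tau=\frac ur\ge\sigma r^{-1-1/\beta}g,
 \qquad
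 p\le\eta^{1-\beta},
 \qquad
 \lambda\delta p\le\eta^{1+\gamma-\beta}\le\frac\eta2.
\]
Lemma~\ref{lem:upper} now gives stability and, for every $\varepsilon$-inexact rule,
\[
 \E[T]\le\left(4+\frac{6\,r^{1+1/\beta}}{\sigma}\right)\frac{\E[S^2]}{\eta g}.
\]
Lemma~\ref{lem:lower} gives a lower bound of the same order, both for this policy and for SRPT.
\end{proof}

\section{Extension to Renewal Arrivals and Adaptive Errors}
The counting inequalities \eqref{eq:count-low} and \eqref{eq:count-up} hold on every sample path, so they apply beyond the model above. Let the interarrival times now be i.i.d.\ copies of $A/\lambda$, independent of the sizes and sampling decisions. Here $A>0$ has a fixed law with $\E[A]=1$ and $\E[A^2]<\infty$.

Two classical results take the place of \eqref{eq:pk}. Consider a FCFS queue with these arrivals and independent i.i.d.\ work $Z\ge0$ per job, where $\lambda\E[Z]<1$ and $\E[Z^2]<\infty$. Its long-run average waiting time $d(Z)$ and workload $w(Z)$ are almost surely constant. With $U:=Z-A/\lambda$ and $U^+:=\max\{U,0\}$, Kingman's inequalities \cite{Kin62,Kin70} and Brumelle's formula \cite{Bru71} state that
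\begin{equation}\label{eq:kingman}
 \frac{\lambda\E[(U^+)^2]}{2(1-\lambda\E[Z])}\le d(Z)\le\frac{\lambda\E[U^2]}{2(1-\lambda\E[Z])},
 \qquad
 w(Z)=\lambda\E[Z]\,d(Z)+\frac{\lambda\E[Z^2]}2.
\end{equation}
Adaptive errors need not produce a steady state, so we work with the average $\overline T_n$ of the first $n$ response times.

\begin{theorem}[Renewal arrivals and adaptive errors]\label{thm:renewal}
Keep the hypotheses on sizes and costs in Theorem~\ref{thm:main}, and let arrivals be as above. Allow the predictions to be any numbers in $[(1-\varepsilon)S,(1+\varepsilon)S]$, possibly depending on the whole sample path. There are constants $C_1,C_2>0$ such that, at every sufficiently high load, almost surely:
\begin{enumerate}
\item the policy constructed in Theorem~\ref{thm:main} queries a long-run fraction at most $\eta^{1-\beta}$ of the jobs and has $\limsup_n\overline T_n\le C_1/(\eta g)$;
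\item every schedule has $\liminf_n\overline T_n\ge C_2/(\eta g)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a_n$ be the arrival time of job $n$, so that $a_n/n\to1/\lambda$.

\emph{Upper bound.} The variables $Q$ and $X$ in the proof of Lemma~\ref{lem:upper} do not involve the predictions. Hence the query fraction is still $p$, and we still have $1-\lambda\E[X]\ge\eta/2$ and $\E[X^2]\le4\E[S^2]$. By (D1), the high-priority work of a job is at most
\[
 Y^*:=X-(S-\tau)Q\one\{S>u\}.
\]
These variables are i.i.d., and $1-\lambda\E[Y^*]\ge\lambda\eta(u-\tau)\ge\lambda\eta m$. Departure times in a FCFS queue are nondecreasing in the work of every job. By \eqref{eq:kingman}, the average time at high priority therefore has limit superior at most $d(Y^*)+\E[Y^*]=O(1+1/(\eta m))$.

Let $t_n$ be the first time after $a_n$ at which a busy period of the whole system starts. These starting times do not depend on the predictions and form a renewal process with finite mean, so $t_n/n\to1/\lambda$. The first $n$ jobs have left by time $t_n$. By \eqref{eq:count-up}, their total time at low priority is at most $\int_0^{t_n}(1+W(t)/m)\,dt$. Divided by $n$, this tends to $(1+w(X)/m)/\lambda$, which is $O(1+1/(\eta m))$ by \eqref{eq:kingman}. Since $m=\Omega(g)$ and $\eta g=O(1)$, the first claim follows.

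\emph{Lower bound.} Take $Z=S\one\{S\le g\}$, whose load is $\rho^2$. Every schedule has $n\overline T_n\ge\int_0^{a_n}N(t)\,dt$, so \eqref{eq:count-low} and \eqref{eq:kingman} give
\[
 \liminf_n\overline T_n\ge\frac{w(Z)}{\lambda g}\ge\frac{\rho^2\,\E[(U^+)^2]}{4\eta g}.
\]
As $\rho\uparrow1$, the variable $U$ increases to $S-A\,\E[S]$. This limit is positive with positive probability, because $S$ is unbounded and independent of $A$. Hence $\E[(U^+)^2]$ is eventually bounded away from zero.
\end{proof}

\section{Concluding Remarks}
For the distributions considered here, the order-optimality of SPD comes down to a count. Every policy must hold order $1/\eta$ work in jobs of size at most $g$, and SPD holds its demoted work in pieces of order $g$ or larger. Errors shrink those pieces by a constant factor, and queries take at most half of the slack. We close with two open directions.

First, our constant grows like $r^{1+1/\beta}$, which is large when $\varepsilon$ is near one or $\gamma$ is near zero. It would be useful to know how much of this growth is unavoidable for SPD.

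Second, the multiserver question of \cite{LLSW26} remains open. With $k$ servers, the analogue of \eqref{eq:count-up} allows $k$ partly served jobs. However, the total workload then depends on the policy, so it needs a bound of its own.

\end{document}
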